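# Sublinear Amortized Update Time for Greedy and Tie-Free Rank-Maximal Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphs with ranked edges under addition and deletion of vertices and edges. The *greedy matching* is obtained by scanning the edges in order of rank and taking each edge whose end-points are both free. If the instance is *tie-free*, meaning that adjacent edges have different ranks, this is its unique rank-maximal matching. The known bounds for updating a rank-maximal matching are at least linear in the size $m$ of the graph.

We maintain the greedy matching exactly and deterministically, for any order of the edges, in $O(m^{2/3}\log m)$ amortized time per edge update. The partner of a vertex is returned in $O(\log^2 m)$ time. A second algorithm maintains the matching explicitly on $n$ vertices in $O(n\log^2 n)$ amortized time per vertex or edge update, which is optimal up to the logarithmic factors.

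We also treat bipartite instances with arbitrary ties, when updates are confined to $k$ vertices known in advance. After randomized polynomial-time preprocessing, $O(k^5)$ field operations per update suffice to answer queries about the rank-maximal signature, for any number of ranks.

## 1 Introduction

We study the allocation of posts to applicants who have preferences over them. An instance is a graph $G=(V,E)$ with a rank on each edge, smaller ranks being better. A matching is *rank-maximal* if it has as many rank 1 edges as possible, subject to that as many rank 2 edges as possible, and so on [12].

Participants come and go, and it is desirable to update the matching without starting afresh. Nimbhorkar and Rameshwar [18] do this in $O(r(m+n))$ time, for $n$ vertices, $m$ edges and $r$ ranks. Ghosal, Kunysz and Paluch [10] handle the arrival of a vertex in $O(\min(rn,n^2)+m)$ time. As [18] points out, approximate maximum matchings have sublinear update times, whereas these exact algorithms may inspect the whole graph. We ask when a matching prescribed by ranks can be maintained *exactly* in sublinear time.

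There are two obstacles. The first is ties. When all ranks are equal, the problem contains directed reachability, and a truly sublinear update time is conjectured to be out of reach (see the Appendix). The second is that one update can start a chain of $\Omega(n)$ reassignments, each determined by the previous one. This happens even when adjacent edges have different ranks. The rank-maximal matching is then the greedy matching, also called the lexicographically first maximal matching. Its computation is complete for comparator circuits and is believed to be inherently sequential [8,14]. We show that the second obstacle can be overcome.

**Related work:** Many algorithms maintain *some* maximal matching in sublinear time, for instance [4,7,17]. They are free to choose the matching. Behnezhad et al. [3] maintain the greedy matching for a *random* order in polylogarithmic expected time against an oblivious adversary. In that setting an update changes $O(1)$ matched edges in expectation. For a prescribed order, we know of no earlier bound of the form $O(m^{1-\varepsilon})$.

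For updates confined to $k$ known vertices, Assadi et al. [2] give a sketch of size $O(k^2)$ for the size of a maximum matching, which is the case $r=1$. Choudhary, Kumar and Saggi [6] give related oracles that also allow bounded integer costs. The usual encoding of ranks by costs is exponential in $r$.

### 1.1 Our Contribution

An *update* adds or deletes an edge, or a vertex together with its edges. New edges may be placed anywhere in the order. In Theorems 1 and 2 the graph is simple but need not be bipartite, and the time bounds include preprocessing.

**Theorem 1.** *Let $m$ bound the number of vertices and edges at all times. A deterministic algorithm maintains the greedy matching, and hence the rank-maximal matching of a tie-free instance, through any $q$ updates in total time*
$$O\big((m+D+q\,m^{2/3})\log m\big),$$
*where $D$ is the total degree of the added vertices. The matching is stored implicitly. Its size is known after each update, and the partner of any vertex is returned in $O(\log^2 m)$ time.*

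**Theorem 2.** *Let $n$ bound the number of vertices at all times, and let $m$ be the initial size of the graph. A deterministic algorithm maintains the greedy matching explicitly through any $q$ updates in total time $O(m\log n+qn\log^2 n)$.*

Thus an applicant with a complete preference list is added in nearly the amortized time needed to read that list. Theorem 2 is essentially optimal.

**Proposition 1.** *Maintaining the greedy matching explicitly takes $\Omega(n)$ amortized time per edge update. Under the OMv conjecture [11], even an implicit algorithm with polynomial preprocessing cannot process $n^2$ edge updates and partner queries in $O(n^{3-\varepsilon})$ time, for any $\varepsilon>0$.*

Strict preference lists alone do not make an instance tie-free, because two applicants may give a post the same rank. The greedy matching does, however, cover other standard allocation rules.

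**Corollary 1.** *Theorems 1 and 2 apply to serial dictatorship [1] with strict lists and unit capacities. They also apply to the stable matching when all preferences come from one strict ranking of the pairs. The bounds of Theorem 1 hold for maintaining the outputs of a comparator circuit of size $m$ under changes of input bits.*

For arbitrary ties we obtain a bound independent of the size of the instance and the number of ranks, provided the vertices that may change are known.

**Theorem 3.** *Let $G$ be a bipartite instance on $n$ vertices with arbitrary ranks, let $K$ be a given set of $k$ vertices, and let $c$ be a constant. After randomized polynomial-time preprocessing, any $S\subseteq K$ can be processed with $O(k^5)$ operations. Each entry of the rank-maximal signature of $G-S$ then takes $O(k^2)$ operations. The operations are in a prime field with $O(\log n)$-bit elements. For each fixed $S$, all entries are correct with probability at least $1-n^{-c}$.*

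Several of our tools have earlier sources. Viewing an edge as a gate is due to Mayr and Subramanian [14]. Graham (see [13, §5.3.4]) and Gál and Robere [9] showed that a comparator network on $k$ wires needs at most $\binom k2$ gates, and [5,9] remove the other gates by rewiring. Lemma 5 below is a version of this bound for sequences of updates, and Lemma 9 is a version for subspaces. Remembering the last wiring used follows the preferred paths of Sleator and Tarjan [20]. The lazy rule behind Theorem 2 resembles watched literals in satisfiability solvers [15].

### 1.2 Organization of the paper

Section 2 contains definitions and two basic lemmas. Section 3 describes the stored information, and Section 4 proves Theorem 1. Theorems 2 and 3 are proved in Sections 5 and 6. Section 7 lists open questions. Proposition 1 and Corollary 1 are proved in the Appendix.

## 2 Preliminaries

**Greedy and rank-maximal matchings:** The *signature* of a matching is $(\mu_1,\dots,\mu_r)$, where $\mu_i$ counts its edges of rank $i$. A rank-maximal matching has the lexicographically largest signature.

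Ranks are compared in constant time. Outside Section 6, edges of equal rank are ordered by time of addition, so the edges are totally ordered. A vertex or edge that is deleted and added again counts as a new object.

**Lemma 1.** *The greedy matching is the only matching $M$ such that each edge outside $M$ is adjacent to a smaller edge of $M$. In a tie-free instance it is the only rank-maximal matching.*

*Proof.* For such an $M$, an edge belongs to $M$ exactly when no smaller adjacent edge does. This determines $M$ by induction along the order. In a tie-free instance, the edges of the best rank form a matching, so a rank-maximal matching contains all of them. Delete their end-points and repeat. ∎

**Crossings of signals:** A *signal* is a real function on a set of times $\{0,\dots,T\}$.

**Definition 1 (Crossing number).** A *witness* for signals $(f,h)$ is a function $\sigma$ with values $\pm1$ such that $\sigma(t)(f(t)-h(t))\ge0$ for all $t$. The *crossing number* $\mathrm{cr}(f,h)=\mathrm{cr}(h,f)$ is the least number of sign changes of a witness.

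To *sort* a pair $(f,g)$ on an interval $J$ of times is to replace it by $(\min(f,g),\max(f,g))$ at the times in $J$.

**Lemma 2.** *Let $(f',g')$ arise from $(f,g)$ by sorting on $J$, and let $h$ be a signal.*

*(a) If $J$ contains all times, then $\mathrm{cr}(f',g')=0$ and $\mathrm{cr}(f',h)+\mathrm{cr}(g',h)\le \mathrm{cr}(f,h)+\mathrm{cr}(g,h)$.*

*(b) For any $J$, we have $\mathrm{cr}(f',g')\le\mathrm{cr}(f,g)+2$ and $\mathrm{cr}(f',h)+\mathrm{cr}(g',h)\le \mathrm{cr}(f,h)+\mathrm{cr}(g,h)+4$.*

*Proof.* Setting a witness for $(f,g)$ to $-1$ on $J$ gives a witness for $(f',g')$. This proves both claims about $\mathrm{cr}(f',g')$.

Let $\sigma,\tau$ be optimal witnesses for $(f,h)$ and $(g,h)$. If $\min(\sigma,\tau)=1$ at some time, then $\min(f,g)\ge h$ there. Otherwise $\min(f,g)\le h$ there. The same reasoning applies to maxima. So sorting $(\sigma,\tau)$ on $J$ gives witnesses for $(f',h)$ and $(g',h)$.

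Sorting two pairs of signs does not increase their Hamming distance. Hence additional sign changes occur only at the at most two steps that enter or leave $J$, and each such step contributes at most two. ∎

## 3 Preprocessing and overview

The algorithm of Theorem 1 works in *phases* of $s=\lceil m^{1/3}\rceil$ updates. The preprocessing is repeated at the start of each phase.

### 3.1 Preprocessing

We first refine the greedy scan. Besides edges, the order may contain *markers*, each attached to one vertex. Edges and markers are called *items*. During the scan, each vertex $v$ has a value $x_v\in\{-2,-1,1,2\}$, initially $2$. A marker at $v$ replaces $x_v$ by its sign. An edge $uv$ performs
$$(x_u,x_v)\ \longmapsto\ \big(\min(x_u,-x_v),\ \min(x_v,-x_u)\big).\tag{1}$$
If both values are positive, both become negative. Otherwise neither sign changes. Hence a vertex is free at a point of the greedy scan exactly when its value is positive there. The magnitudes serve only for bookkeeping.

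**Definition 2 (Modes).** Each edge has one of two *modes*. A *straight* edge leaves $(x_u,x_v)$ unchanged, and a *crossed* edge replaces it by $(-x_v,-x_u)$. The mode is *correct* if it agrees with (1) on the values entering the edge.

Thus straight is correct exactly when $x_u+x_v\le0$, and crossed is correct exactly when $x_u+x_v\ge0$.

The items at a vertex divide the scan into *segments* of that vertex. We store a value for each segment. An edge has two entering and two leaving segments. A straight edge *links* each entering segment to the leaving segment of the same vertex, and a crossed edge links it to that of the other vertex. A marker links its entering segment to its leaving segment. We keep two invariants.

- **(I1)** The stored values are those obtained by scanning the items with each edge acting according to its mode.
- **(I2)** Every mode is correct for the stored values.

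Together they imply that the stored values are the true values defined by (1).

**Definition 3 (Wires).** A segment is *active* if its value is $\pm1$, and *passive* otherwise. A *wire* is a maximal chain of linked active segments. An edge is *active* if both its entering segments are active.

A wire starts at a marker and continues to the end of the scan. It has one segment at each point in between, so an active edge is entered by two different wires. A phase will create at most $2s$ markers, and hence at most $2s$ wires.

We store the following information.

1. For each vertex, its segments, in a balanced search tree. Passive segments store their values directly.
2. For each wire, its segments, in a balanced tree with parent pointers and lazy negation flags. Splitting, concatenating, negating all values, and finding the wire and value of a segment each take $O(\log m)$ time.
3. The active edges, grouped into *lists* by *key*. The key of an edge consists of its mode and its two entering wires, each with its entering value. Each list is a balanced search tree in edge order. There are $O(s^2)$ keys, and each wire occurs in $O(s)$ of them.
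4. A heap containing the first edge of each nonempty list whose key has an incorrect mode. It is adjusted whenever a list changes.

At the start of a phase there are no markers, so all segments are passive. Sorting and one scan set up the values and correct modes in $O(m\log m)$ time.

### 3.2 An overview of the algorithm

Before adding or deleting an edge, we activate the segments that enter it. The effect of the update then stays within the wires. Activation is done one segment at a time, but each segment is activated at most once in a phase.

A long chain of reassignments along a wire is carried out by a single lazy negation. Further work is needed only where the mode of an active edge becomes incorrect, and each such edge costs $O(s\log m)$ time. The main point of the analysis is that this happens only $O(s^2)$ times in a phase, however large the graph is.

## 4 The Algorithm

### 4.1 Three subroutines

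**Activate.** The input is a vertex and a point in the order, and both invariants are assumed. If the segment at that point is active, do nothing. Otherwise split it with a new marker. The value of the later part changes from $2\varepsilon$ to $\varepsilon$, where $\varepsilon=\pm1$. Call this part the *current* segment, and proceed according to the item it enters.

- *Case 1: There is no such item.* Stop. The segments just activated form a new wire.
- *Case 2: The item is a marker.* Its output is unchanged. Stop, and prepend the segments just activated to the wire that started at this marker.
- *Case 3: The item is an edge whose other entering value is $y$.* The sum of its entering values changes from $2\varepsilon+y$ to $\varepsilon+y$. These are consecutive integers, so exactly one mode is correct for both. Give the edge that mode. Exactly one leaving value now changes, namely that of the segment linked to the current one, and it changes from $\pm2$ to its sign. Continue with that segment.

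In Case 3, if $y=\pm2$, no wire passed through the edge before. If $y=\pm1$, then $2\varepsilon+y\ne0$, so the edge already had the chosen mode. In neither case is an existing wire rerouted.

Finally, insert the newly active edges into their lists. Both invariants hold afterwards. The time is $O(\log m)$, plus $O(\log m)$ per activated segment. At each point of the scan, at most one vertex becomes active.

**Flip.** The input is an active edge $e$, entered by wires $\alpha,\beta$ with values $a,b$. Change its mode. If $a=-b$, the leaving values stay the same. If $a=b$, both are negated. To preserve (I1), cut $\alpha$ and $\beta$ at $e$, exchange the two suffixes, and negate both suffixes if $a=b$.

Next, cut every list whose key involves $\alpha$ or $\beta$ just after $e$. All edges in one tail have the same new key, and the map from old to new keys is a bijection. So each tail can be appended to the head of the list with its new key, and no merging is needed. Also move $e$ to the list for its new mode. In total, Flip takes $O(s\log m)$ time.

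Flip changes no passive value and no magnitude. If exactly one entering segment of an edge is passive, that segment determines the sign of the sum. Hence Flip can make only *active* edges incorrect.

**Repair.** While the heap is nonempty, apply Flip to its smallest edge.

**Lemma 3.** *Suppose (I1) holds and every incorrect edge is active. Then Repair establishes (I2) and flips each edge at most once. When it flips an edge $uv$, the entering values are the true ones. Moreover $x_u+x_v$ is positive if the new mode is crossed, and negative if it is straight.*

*Proof.* The flipped edge is the first incorrect edge. All earlier edges are correct, so its entering values are true. Incorrectness of the old mode gives the strict inequality. The flip makes this edge correct and affects no earlier edge, so successive flips occur in increasing order. ∎

### 4.2 Addition and deletion of an edge

To add an edge $uv$, call Activate for $u$ and for $v$ just before its place in the order. Insert the edge as a straight edge. This splits two active segments and changes no value. Put the edge in its list and call Repair.

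To delete an edge $uv$, call Activate for $u$ and for $v$ just before it. If it is crossed, Flip it. Remove the edge, which is now straight, and join its entering and leaving segments at each end-point. Then call Repair.

In both cases Lemma 3 restores the invariants.

### 4.3 Addition and deletion of a vertex

To delete a vertex $v$, create a dummy vertex $v'$ and add the edge $vv'$ before all other items, as in Section 4.2. The greedy scan takes $vv'$ first, so the rest of the matching is that of $G-v$. The vertex $v$ and its edges are discarded at the end of the phase, as are all dummies.

To add a vertex $v$ of degree $d$, first create $v$, a dummy $v'$, and a crossed edge $vv'$ before all other items. After this edge, $v$ has value $-2$. Insert the $d$ edges of $v$ as straight edges. This mode is correct, since $-2+y\le0$ for every value $y$. No value changes and none of these edges is active, so this takes $O((d+1)\log m)$ time. Finally, delete $vv'$ as in Section 4.2.

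Thus every update uses Section 4.2 exactly once.

### 4.4 Analysis of the algorithm

Fix a phase. An edge is *special* if it is added or deleted by Section 4.2 during the phase, and *ordinary* otherwise. There are at most $s$ special edges and at most $2s$ markers.

For the analysis, regard each added vertex, with its dummy edge and the edges it brings, as present from the start of the phase. This is harmless: the vertex has value $-2$ after its dummy edge, so it influences no other value. The dummies used for deletions are likewise present from the start, as isolated vertices.

Time $0$ is the start of the phase. Time advances by one after each call of Activate and after each call of Repair, so both invariants hold at every time. An ordinary edge is present at all times. A special edge or a marker is present during an interval of times.

List in order all items that are ever present in the phase. A *position* is a gap in this list, including the two ends. At a fixed position, the value of a vertex $v$ is a signal $x_v(t)$. Call a signal *extreme* if it is constantly $2$ or constantly $-2$. Passive values change only by activation, and active values stay active. Each call of Activate affects at most one vertex at each position. Hence the following hold at every position.

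- **(P1)** Each signal $x_v$ is a constant $\pm2$ on an initial interval of times, and takes values in $\{-1,1\}$ afterwards.
- **(P2)** At most $2s$ of the signals $x_v$ are not extreme.

**Lemma 4.** *An ordinary edge $uv$ with entering signals $x_u,x_v$ is flipped at most $\mathrm{cr}(x_u,-x_v)$ times.*

*Proof.* Suppose it is flipped at times $t_1<\dots<t_j$, with $j\ge1$. Its entering segments are passive at time $0$ and are activated by different calls. Let $t_0<t_1$ be the last time at which exactly one of them is active. Then $x_u(t_0)+x_v(t_0)$ is odd, so it is nonzero, and its sign determines the mode.

The activation of the second segment does not change the mode, and no later call of Activate reaches the edge. So after time $t_0$ the mode changes only by flips. By Lemma 3, the sum $x_u+x_v$ is nonzero with alternating signs at $t_0,t_1,\dots,t_j$. Every witness for $(x_u,-x_v)$ therefore changes sign at least $j$ times. ∎

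**Lemma 5.** *A phase makes $O(s^2)$ calls of Flip.*

*Proof.* A special edge is flipped at most once per call of Repair, and once more when it is deleted. This gives at most $s^2+s$ calls.

For the ordinary edges, we move through the positions from first to last. At each position, consider the family consisting of the signals $x_v$ and $-x_v$ for all vertices $v$. Let $\Phi$ be the sum of the crossing numbers of all unordered pairs in the family. At the first position all signals are constant, so $\Phi=0$.

An extreme signal has crossing number $0$ with every signal whose values lie in $[-2,2]$. By (P2), only $O(s)$ members of the family are not extreme. This remains true midway through the two-step changes below.

*Case 1: An ordinary edge $uv$.* By (1), the edge sorts the pair $(x_u,-x_v)$ and then the pair $(x_v,-x_u)$, both at all times. By Lemma 2(a), the first step decreases $\Phi$ by at least $\mathrm{cr}(x_u,-x_v)$, and the second does not increase it.

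*Case 2: A special edge.* The same two pairs are sorted on the interval during which the edge is present. By Lemma 2(b), $\Phi$ increases by $O(s)$.

*Case 3: A marker at $v$.* By (P1), the marker changes $x_v$ only on an interval $J$, on which the new signal is a constant $\varepsilon=\pm1$. Let $h$ be another member of the family. By (P1), the pair $(\varepsilon,h)$ has a witness with at most one sign change. Use this witness on $J$, and an optimal witness for $(x_v,h)$ elsewhere. The crossing number grows by at most $3$. Apply the same argument to $-x_v$. In total, $\Phi$ increases by $O(s)$.

Cases 2 and 3 occur at most $3s$ times, and $\Phi$ is never negative. So the decreases in Case 1 add up to $O(s^2)$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* After each update the invariants hold, so the signs of the stored values describe the greedy scan. The segments of a vertex are positive up to its matched edge and negative afterwards. A binary search finds this edge, or shows that there is none. It makes $O(\log m)$ probes of cost $O(\log m)$ each.

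A vertex is unmatched exactly when its last segment is positive. We keep a counter of the positive passive last segments, and inspect the ends of the $O(s)$ wires after each update. After discounting the dummy edges, this gives the size of the matching.

Let $D'$ be the total degree of the vertices added in a phase. The phase creates $O(m+D'+s)$ segments, and each is activated at most once. By Lemma 5, the flips cost $O(s^3\log m)$. Including preprocessing, the phase therefore takes time
$$O\big((m+D'+s^3)\log m\big)=O\big((m+D')\log m\big).$$
There are at most $1+q/s$ phases, and the bound follows. ∎

## 5 Maintaining the matching explicitly

As in [18], we perform an edge update by deleting an end-point and adding it again. Its other edges keep their places in the order. So it suffices to handle vertex updates.

**Description of the algorithm:** Let $\theta(v)$ be the matched edge at $v$, viewed as an element of the order. Put $\theta(v)=+\infty$ if $v$ is unmatched, and $\theta(v)=-\infty$ if $v$ is absent. Each edge $e\notin M$ is *held* by one end-point $v$ with $\theta(v)<e$. Such an end-point exists by Lemma 1. Each vertex keeps the edges it holds in a search tree.

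An added vertex holds all its edges and becomes *current*. When a vertex is deleted, its edges are removed and its partner, if any, becomes current. While the current vertex $v$ holds an edge, take the smallest such edge $e=vu$.

- *Case 1: $\theta(u)<e$.* *Transfer* $e$, so that $u$ holds it.
- *Case 2: $\theta(u)>e$.* Add $e$ to $M$. If $u$ was unmatched, stop. Otherwise remove its old matched edge $f=uw$ from $M$, let $u$ hold $f$, and make $w$ current.

**Analysis of the algorithm:** For $a,b$ in the extended order, the *interval between* $a$ and $b$ is $(\min(a,b),\max(a,b)]$.

**Lemma 6.** *The algorithm produces the greedy matching. In one update, Case 2 occurs at most $n/2$ times, and each edge is transferred at most once. The intervals between the old and new values of $\theta$ are disjoint for different vertices. An edge transferred by $v$ lies in the interval of $v$.*

*Proof.* Both cases preserve the property that every edge $e$ held by a non-current vertex $x$ satisfies $\theta(x)<e$. In Case 2, the edges held by $w$ exceed $f$, and $f>e$. So the edges are examined in strictly increasing order. In particular, the procedure stops, and an edge added to $M$ is not removed in the same update. At the end the property holds for all vertices, so $M$ is greedy by Lemma 1.

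The edges that enter or leave $M$ form a path $g_1<\dots<g_j$ starting at the updated vertex. The intervals of its vertices are $(-\infty,g_1],(g_1,g_2],\dots,(g_j,+\infty]$. For $j=0$ there is the single interval $(-\infty,+\infty]$. A current vertex transfers only edges between its old and new values of $\theta$. ∎

**Lemma 7.** *During any $\ell\le n$ consecutive updates, at most $2n\ell$ edges are transferred more than once.*

*Proof.* At most $n+\ell\le2n$ vertices exist during these updates. For each, let $I_v$ be the interval between the least and the greatest of its $\ell+1$ values of $\theta$. A point of $I_v$ lies in the interval of $v$ for some single update. By Lemma 6, each point therefore lies in at most $\ell$ of the intervals $I_v$.

If two of these intervals meet, the right end of one lies in the other. Hence at most $2n\ell$ pairs of intervals meet. An edge $uv$ that is transferred twice is transferred by both $u$ and $v$, so it lies in $I_u\cap I_v$. Since the graph is simple, different edges give different pairs. ∎

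*Proof of Theorem 2.* Divide the updates into blocks of length $L$, where $L$ is a power of two and $n/2<L\le n$.

First count the first transfer of each edge in each block. The edges present at the start of a block number at most $m$ for the first block. For a later block they number at most $n^2\le2nL$, which we charge to the preceding block. Each update adds at most $n$ edges. So there are $O(m+qn)$ first transfers.

For any other transfer, consider also the previous transfer of the same edge. Charge the transfer to the smallest dyadic interval of the block that contains both. The two transfers lie in different halves of this interval, so each edge is charged to it at most once. By Lemma 7, a dyadic interval receives at most $2n$ charges per update that it contains. Each update lies in $O(\log n)$ dyadic intervals, which gives $O(qn\log n)$ transfers.

A transfer costs $O(\log n)$. All other work takes $O(m\log n)$ time initially and $O(n\log n)$ time per update. ∎

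## 6 Instances with ties

We now prove Theorem 3. Let $G=(A\cup P,\,E_1\cup\dots\cup E_r)$, where $E_i$ contains the edges of rank $i$ and unused ranks are omitted. With ties, the set of free vertices after a stage is no longer unique. We replace it by a pair of subspaces.

### 6.1 The signature as a sequence of dimensions

Let $\mathbb F$ be a prime field of size between $n^{c+1}$ and $2n^{c+1}$, where we may take $c$ to be a positive integer. Choose a uniformly random $\xi_{ap}\in\mathbb F$ independently for each edge. Let $N_i:\mathbb F^A\to\mathbb F^P$ be the matrix with entry $\xi_{ap}$ for each $ap\in E_i$ and zeros elsewhere. For a set $S$ of absent vertices, define
$$X_0=\mathbb F^{A\setminus S},\quad Y_0=\mathbb F^{P\cap S},\quad X_i=X_{i-1}\cap N_i^{-1}(Y_{i-1}),\quad Y_i=Y_{i-1}+N_iX_{i-1}.$$
The map $N_i$ induces an isomorphism $X_{i-1}/X_i\to Y_i/Y_{i-1}$. Let $d_i$ be the dimension of these quotients. The next proof uses the standard encoding of weights as exponents in a determinant (see [16]).

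**Lemma 8.** *For each fixed $S$, with probability at least $1-n/|\mathbb F|$, the rank-maximal signature of $G-S$ is $(d_1,\dots,d_r)$.*

*Proof.* Let $(\mu_1,\dots,\mu_r)$ be that signature. Put $w_i=(n+3)^{r-i}$ and $w_{r+1}=0$. With weight $w_i$ on rank $i$, the maximum weight of a matching is $\sum_i\mu_iw_i$. Regard each $N_i$ as a map $X_0\to\mathbb F^P/Y_0$. Let $\Delta$ be the largest degree in $\lambda$ of a minor of $\sum_i\lambda^{w_i}N_i$, including the empty minor.

In the standard bases, the terms of a minor correspond to matchings of $G-S$. So $\Delta\le\sum_i\mu_iw_i$. In the minor on the vertices of a rank-maximal matching, the coefficient of this power is a nonzero polynomial in the $\xi_{ap}$ of degree at most $n$. By the Schwartz–Zippel lemma, equality holds with the stated probability.

By the Cauchy–Binet formula, $\Delta$ does not depend on the bases chosen over $\mathbb F$. For $j\le r$, let column block $j$ be a basis of $X_{j-1}$ modulo $X_j$, and let row block $j$ be its image under $N_j$. Let column block $r+1$ be a basis of $X_r$, and let row block $r+1$ complete the row basis.

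Take $x$ in column block $j$. Then $N_ix\in Y_i$ for $i\le j$, and $N_ix\in Y_{i-1}$ for $i<j$. So an entry in column block $j$ and row block $l$ has degree at most $w_j$ if $j=l$. If $j\ne l$, it has degree at most
$$w_{\min(j,l)+1}<(w_j+w_l)/2 .$$
It follows that every minor has degree at most $\sum_i d_iw_i$.

In the minor on blocks $1,\dots,r$, only the diagonal blocks contribute to this power. Their leading coefficients are identity matrices. Hence $\Delta=\sum_i d_iw_i$. Comparing digits in base $n+3$ gives $d_i=\mu_i$. ∎

### 6.2 Reduction to dimension $k$

Let the superscript $+$ refer to $S=K\cap P$, and the superscript $-$ to $S=K\cap A$. The recurrence is monotone. So for every $S\subseteq K$ we have $X_i^-\subseteq X_i\subseteq X_i^+$ and $Y_i^-\subseteq Y_i\subseteq Y_i^+$. Put
$$Q_i=X_i^+/X_i^-\oplus Y_i^+/Y_i^-,\qquad W_i=X_i/X_i^-\oplus Y_i/Y_i^-\subseteq Q_i .$$
The recurrence preserves $\dim X_i+\dim Y_i$, so $\dim Q_i=k$. The space $W_0$ is a coordinate subspace of $Q_0=\mathbb F^K$, read off from $S$.

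For every $S$, the sequence
$$0\to X_i\xrightarrow{\ \iota\ }X_{i-1}\oplus Y_{i-1}\xrightarrow{\ \pi\ }Y_i\to0,\qquad \iota(x)=(x,-N_ix),\quad\pi(x,y)=N_ix+y,$$
is exact, and its maps do not depend on $S$. Its quotient by the sequence with superscript $-$ is again exact:
$$0\to X_i/X_i^-\to W_{i-1}\to Y_i/Y_i^-\to0.\tag{2}$$

Let $H$ be the kernel of the map induced by $\pi$ on $Q_{i-1}$. Choose a complement $C$ of $H$, and let $\rho$ be the projection onto $C$ along $H$. For a subspace $W$ of $Q_{i-1}$, write
$$\widehat W=(W\cap H)\oplus\rho W .$$
By (2) for $+$, the inverse of $\iota$ on $H$ and the map $\pi$ on $C$ define an isomorphism $\phi_i:Q_{i-1}\to Q_i$. By (2) for $S$,
$$W_i=\phi_i(\widehat W_{i-1}),\qquad \dim Y_i=\dim Y_i^-+\dim\rho W_{i-1}.\tag{3}$$
The objects $H,C,\rho,\phi_i$ depend on the stage $i$, but not on $S$.

**Lemma 9.** *In polynomial time we can mark at most $k^2$ stages as essential, and find for every other stage $i$ an isomorphism $\psi_i$ and an idempotent map $a_i$ with the following property. For all $S\subseteq K$,*
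$$W_i=\psi_iW_{i-1},\qquad a_iW_{i-1}\subseteq W_{i-1},\qquad \dim a_iW_{i-1}=\dim\rho W_{i-1}.$$

*Proof.* We construct linear spaces $\mathcal L_i$ of endomorphisms of $Q_i$. Each member of $\mathcal L_i$ will map $W_i$ into itself for every $S$. Start with $\mathcal L_0=\{0\}$.

At stage $i$, write $W=W_{i-1}$. Decompose $a\in\mathcal L_{i-1}$ into blocks $a_{HH},a_{HC},a_{CH},a_{CC}$, where $a_{CH}$ maps $H$ to $C$ and each block is extended by zero. Let $\widehat{\mathcal L}$ be the span of the following maps:

1. $a_{CH}$, for all $a\in\mathcal L_{i-1}$;
2. $a_{HH}+a_{CC}$, for those $a$ with $a_{CH}=0$;
3. $a_{HC}$, for those $a$ whose other three blocks vanish.

The three kinds occupy different blocks. By rank–nullity, $\dim\widehat{\mathcal L}=\dim\mathcal L_{i-1}$. Each kind preserves $\widehat W$:

1. For $w\in W\cap H$, we have $a_{CH}w=\rho aw\in\rho W$.
2. For $w\in W\cap H$, we have $a_{HH}w=aw\in W\cap H$. For $w\in W$, we have $a_{CC}\rho w=\rho aw\in\rho W$.
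3. For $w\in W$, we have $a_{HC}\rho w=aw\in W\cap H$.

The projection $\rho$ also preserves $\widehat W$. By (3), we may therefore put
$$\mathcal L_i=\phi_i\big(\widehat{\mathcal L}+\mathbb F\rho\big)\phi_i^{-1}.$$
Call the stage essential if $\rho\notin\widehat{\mathcal L}$. The dimension of $\mathcal L_i$ never decreases, increases at each essential stage, and is at most $k^2$. So at most $k^2$ stages are essential.

If $\rho\in\widehat{\mathcal L}$, it is of the second kind. Then some $a\in\mathcal L_{i-1}$ vanishes on $H$ and has $a_{CC}=\rho$. This map is idempotent with kernel $H$, so $\dim aW=\dim\rho W$.

The map $I-a_{HC}=I-a+\rho$ is invertible. It sends $w\in W$ to $(w-aw)+\rho w$, which lies in $\widehat W$. As $\dim W=\dim\widehat W$, it maps $W$ onto $\widehat W$. Take $a_i=a$ and $\psi_i=\phi_i(I-a_{HC})$. All these objects are found by Gaussian elimination, without enumerating the sets $S$. ∎

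*Proof of Theorem 3.* For a stage $i$, let $j$ be the last essential stage before it, or $0$ if there is none. Composing the maps $\psi$ in between gives an invertible $k\times k$ matrix $R_i$ with $W_{i-1}=R_iW_j$ for all $S$. Store $j$ and $\dim Y_i^-$. For an essential stage, also store $R_i$, $\rho$ and $\phi_i$. For any other stage, store $b_i=R_i^{-1}a_iR_i$.

Given $S$, compute $W_0$. Then use (3) to compute $W_j$ and $\dim Y_j$ for the essential stages $j$ in order. Also compute a projection $\Pi_j$ onto each of these spaces, including $W_0$. This takes $O(k^3)$ operations per essential stage, and $O(k^5)$ in total.

For any other stage $i$, the idempotent $b_i$ preserves $W_j$. So $\operatorname{tr}(b_i\Pi_j)$ equals $\dim b_iW_j=\dim\rho W_{i-1}$ in $\mathbb F$. Since the characteristic exceeds $k$, the trace determines this integer. By (3), we obtain $\dim Y_i$ with $O(k^2)$ operations. Finally $d_i=\dim Y_i-\dim Y_{i-1}$, where $\dim Y_0=|P\cap S|$. Lemma 8 gives the error bound. ∎

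## 7 Discussion

For greedy and tie-free rank-maximal matchings, Theorem 2 and Proposition 1 determine the amortized cost of explicit maintenance in terms of $n$, up to logarithmic factors. For implicit maintenance in terms of $m$, a gap remains. Proposition 1 excludes exponents below $1/2$ under the OMv conjecture, while Theorem 1 achieves $2/3$. The loss comes from the $O(s)$ lists touched by a flip. If flips took polylogarithmic amortized time, Lemma 5 with $s=\sqrt m$ would close the gap.

The bounds of Theorems 1 and 2 are amortized, and we do not know whether they hold for each individual update. Theorem 3 returns only the signature and needs $K$ in advance. It would be interesting to handle any $k$ changes in time polynomial in $k$ and $\log n$ after polynomial preprocessing.

## Appendix: Lower bounds and applications

*Proof of Proposition 1.* Take a path whose ranks increase along it. Deleting or restoring the first edge changes the status of every other edge, and this can be repeated indefinitely.

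For the second claim we use the following consequence of the OMv conjecture [11]. After polynomial preprocessing of an $N\times N$ Boolean matrix $B$, one cannot compute $y^{\mathsf T}Bz$ online for $N$ pairs of Boolean vectors in total time $O(N^{3-\varepsilon})$.

Take vertices $a_i,a_i',p_j,p_j'$, so that $n=4N$. Add an edge $a_ip_j$ whenever $B_{ij}=1$, with distinct ranks. For a pair $(y,z)$, use at most $2N$ updates to arrange that $a_ia_i'$ is present exactly when $y_i=0$, and $p_jp_j'$ exactly when $z_j=0$. These edges precede all others. Then $y^{\mathsf T}Bz=1$ exactly when the greedy matching contains an edge $a_ip_j$, and $N$ partner queries decide this. In total there are at most $3N^2\le n^2$ operations. ∎

*Proof of Corollary 1.* For serial dictatorship, order the edges first by the priority of the applicant and then by that applicant's preference. For globally ranked pairs, the condition in Lemma 1 says exactly that no edge blocks the matching.

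For circuits we recall the standard correspondence [8,14]. A comparator maps bits $(x,y)$ to $(x\wedge y,\ x\vee y)$. Represent a bit by whether a vertex is free, and add edges in circuit order. An edge to a fresh vertex moves the negated bit to that vertex. An edge between vertices carrying $x$ and $\neg y$ leaves them carrying $x\wedge y$ and $\neg(x\vee y)$. So three edges simulate a comparator. An input is set to $0$ by a pendant edge placed before all others. Changing an input is therefore one edge update, and reading an output is one partner query. ∎

**The obstacle of ties.** The following reduction is standard. Given a digraph, create an edge $v^{\rm in}v^{\rm out}$ for each vertex $v$ and an edge $u^{\rm out}v^{\rm in}$ for each arc $uv$, all of rank 1. Attaching new pendant vertices to $u^{\rm in}$ and $v^{\rm out}$ increases the size of a maximum matching exactly when $u$ reaches $v$.

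Suppose the size of a rank-maximal matching with ties could be maintained with $O(m^{2-\varepsilon})$ preprocessing time and $O(m^{1-\varepsilon})$ update time. Then $m$ reachability queries could be answered in $O(m^{2-\varepsilon})$ time. By colour-coding, directed cycles of any fixed length could be detected in that time, up to logarithmic factors. This would refute the $k$-Cycle Hypothesis, as stated in [19].
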